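# ON THE CONVERGENCE RATE OF A SHRINKING PROJECTION ALGORITHM AND THE QUADRATIC VARIATION OF ITS WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shrinking projection algorithm for a weighted average of $N\ge2$ forward-backward operators. The relaxation and step sizes are constant, and the weights are prescribed and bounded away from zero. The error after $K$ iterations is the largest individual residual at the best iterate, in the worst case over Hilbert spaces and problems with a solution within unit distance. Let $V_K$ be the quadratic variation of the first weight. For two operators, the error is $(\sqrt K+V_K)^{-1/2}$ up to a factor $e^{O(\sqrt{\log K})}$. For every $N\ge2$, it has exact order $K^{-1/4}$ if $V_K=O(K^b)$ with $b<1/2$. With equal weights, a small accuracy $\varepsilon$ takes $\Theta(N^2\varepsilon^{-4})$ iterations in the worst case.

*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 90C60.

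*Key words and phrases.* Common zero; Lower bound; Monotone operator; Quadratic variation; Shrinking projection.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, and $P_C$ is the metric projection onto a nonempty closed convex set $C$. Let $N\ge2$. For $1\le m\le N$, let $A_m:H\to H$ be $\nu_m$-inverse-strongly monotone and let $B_m$ be maximal monotone. We seek a point of
$$\Phi:=\cap_{m=1}^N(A_m+B_m)^{-1}(0),$$
which is assumed to be nonempty. Put $T_m=Res^{B_m}_{\mu_m}(I-\mu_mA_m)$, where $0<\mu_m<2\nu_m$. Cho [4] applied the shrinking projection method of Takahashi, Takeuchi and Kubota [12] to this problem. With constant relaxation $\alpha\in(0,1]$ and constant step sizes, the scheme of [4, Corollary 3.3] reads
$$\begin{cases}x_1\in H,\quad C_1=H,\\ z_n=(1-\alpha)x_n+\alpha\sum_{m=1}^N\varphi_{n,m}T_mx_n,\\ C_{n+1}=\{w\in C_n:\|z_n-w\|\le\|x_n-w\|\},\\ x_{n+1}=P_{C_{n+1}}x_1.\end{cases}\tag{1}$$
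The main theorem of [4] also contains an equilibrium step. That step is the identity when the bifunction vanishes and the constraint set is $H$, so our lower bounds apply to that theorem too.

The weights in [4] may vary with $n$, and the statements put no condition on them. The proof of strong convergence uses
$$\sum_{m=1}^N\varphi_{n,m}=1,\qquad\varphi_{n,m}\ge\varphi_*>0,\tag{2}$$
which we assume. We ask how fast (1) can be guaranteed to converge, and how the answer depends on the weights. For given $\alpha$ and given weights, define
$$r_n=\max_m\|x_n-T_mx_n\|,\qquad E_K=\sup\ \min_{n\le K}r_n.$$
The supremum is over all spaces and data as above with $\operatorname{dist}(x_1,\Phi)\le1$. Other distances follow by scaling.

For one nonexpansive mapping, residual rates are well understood for the Mann iteration [3, 6] and the Halpern iteration [7, 8]. Sipoș [11] derived rates for the individual mappings of a finite family from a rate for their average, at the cost of a square root. Projection schemes such as (1) belong to the outer approximation methods of [1, 5], which are designed for convergence in norm. We know of no published result that shows whether the loss of a square root really occurs in (1), or how it depends on the weights.

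The answer involves the quadratic variation of Wiener [14]. For a finite real sequence $\xi$, let
$$V(\xi)=\max_{n_0<\dots<n_q}\sum_{i=1}^q(\xi_{n_i}-\xi_{n_{i-1}})^2,\qquad V_K=V(\varphi_{1,1},\dots,\varphi_{K,1}).$$
For $N=2$ and every weight sequence satisfying (2), we prove
$$E_K=(\sqrt K+V_K)^{-1/2}\,e^{O(\sqrt{\log K})}\qquad(K\to\infty).$$
Thus every exponent between $1/4$ and $1/2$ occurs, and the weights must oscillate substantially to improve on $1/4$. The lower bound holds for all $N\ge2$, and it gives the exact order $K^{-1/4}$ when $V_K=O(K^b)$ with $b<1/2$. For constant weights we also find the exact dependence on the smallest weight. We do not remove the subpolynomial factor in general, and for $N\ge3$ we do not determine the rate for rapidly varying weights.

The mechanism is as follows. The half-space in (1) sees only the average of the residual vectors, and these vectors can cancel. When the weights change, the point at which they cancel moves. The iterates cannot follow a path of large quadratic variation, which gives the upper bound. The main work is a converse: every small scalar path of sufficiently small quadratic variation is a coordinate of a shrinking projection orbit. As in performance estimation [10], we construct finitely many operator values and then extend them. The examples depend on $K$ and on the weights.

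Section 2 contains the tools and the construction of the orbits. The rates and their consequences are proved in Section 3.

## 2. Preliminaries

A mapping $G$ is firmly nonexpansive if $\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2$ for all $x,y$. An operator $A$ is $\nu$-inverse-strongly monotone if $\nu A$ is firmly nonexpansive. The resolvent of $B$ is $Res^B_\mu=(I+\mu B)^{-1}$.

We use the following facts from [2]. Each $T_m$ is nonexpansive, with fixed point set $(A_m+B_m)^{-1}(0)$. A mapping $G:H\to H$ is firmly nonexpansive if and only if $I-G$ is, and if and only if $G$ is the resolvent of a maximal monotone operator.

**Lemma 2.1.** [13] *Let finitely many pairs $(x_i,g_i)\in H\times H$ satisfy $\langle g_i-g_j,x_i-x_j\rangle\ge\|g_i-g_j\|^2$. Then there is a firmly nonexpansive $G:H\to H$ with $Gx_i=g_i$ for all $i$.*

This is the Kirszbraun–Valentine theorem for the nonexpansive map $x_i\mapsto2g_i-x_i$.

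With $h_n=\sum_m\varphi_{n,m}T_mx_n-x_n$, the sets in (1) are
$$C_{n+1}=\{w:\langle h_k,w-x_k\rangle\ge\tfrac\alpha2\|h_k\|^2\ \text{ for all }k\le n\}.\tag{3}$$
We call these inequalities *cuts*. A point of a polyhedron is the projection of $0$ onto it if the point is a nonnegative combination of the inward normals of the cuts that are tight there.

The first building block is a *run* of length $k$. It consists of points $y_0=0,y_1,\dots,y_k$ and normals $v_0,\dots,v_{k-1}$ such that

(R1) $\langle v_j,y_n-y_j\rangle\ge1$ for $n>j$;

(R2) $\langle v_j,y_n-y_j\rangle\ge-1/4$ for $n\le j$;

(R3) $y_n=\sum_{j<n}\lambda_{nj}v_j$, where $\lambda_{nj}\ge0$ and $\lambda_{nj}=0$ unless equality holds in (R1).

Fix an integer $M\ge1$. For $\xi=(\xi_0,\dots,\xi_k)$ put
$$\omega(\xi)=k+M^2V(\xi),\qquad\chi_l=M^{l/2-1},\qquad\Gamma=4000.$$
The functional $\omega$ is superadditive over consecutive stretches that share an endpoint. We split sequences greedily according to $\omega$, a standard device in the theory of $p$-variation.

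**Lemma 2.2.** *Let $l\ge0$ be an integer, $\xi_0=0$ and $\omega(\xi)<M^l$. Let $u$ be a vector of an infinite-dimensional Hilbert space with $\|u\|^2\ge\frac12-2^{-l-2}$. Then this space contains a run of length $k$ such that, for all $n$ and $j$,*
$$\langle u,y_n\rangle=\xi_n,\qquad\|v_j\|\le2^l,\qquad\sum_{j<n}\lambda_{nj}(1+\chi_l\|v_j\|)\le(\Gamma M)^l.$$

*Proof.* We use induction on $l$. If $l=0$, then $k=0$. Let $l\ge1$, and note that any two terms of $\xi$ differ by at most $\chi_l$.

Divide the $k$ steps into consecutive blocks. A block consists of two opening steps, then the longest stretch on which $\omega<M^{l-1}$ (possibly with no steps), and then one closing step. The last block may stop early. In a complete block, the stretch together with the closing step has $\omega\ge M^{l-1}$. By superadditivity there are at most $M$ blocks.

Put $\eta=8(\Gamma M)^{(l-1)/2}$, so that $\chi_l\le\eta/8$. Attach three vectors $a,a',a''$ to each block, with all these vectors together orthonormal. If a block starts at the point $Y$, its points will be
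$$Y+\eta a,\qquad Y+\eta(a+a')+y_j'\quad(j=0,1,\dots),\qquad Y+5\eta(a+a''),$$
where $(y'_j)$ is a run for the stretch.

The required values of $\langle u,\cdot\rangle$ after the opening and closing steps determine $\langle u,a\rangle$, $\langle u,a'\rangle$ and $\langle u,a''\rangle$. Any of these that is not needed is set to zero. Their moduli are at most $\chi_l/\eta$, $\chi_l/\eta$ and $6\chi_l/(5\eta)$. Hence their squares, summed over all blocks, total at most
$$4M\chi_l^2/\eta^2\le2^{-l-2}<\|u\|^2.$$
So an orthonormal family with these inner products exists. The component $u'$ of $u$ orthogonal to it satisfies $\|u'\|^2\ge\frac12-2^{-l-1}\ge\frac14$.

Choose mutually orthogonal infinite-dimensional subspaces $Z$, one for each block, orthogonal to $u'$ and to the family. Apply the induction hypothesis in $\mathbb Ru'\oplus Z$, with the vector $u'$, to the stretch shifted to start at $0$. This gives $y_j'$, $v_j'$ and $\lambda_{nj}'$, and then $\langle u,y_n\rangle=\xi_n$ for all $n$. With $\kappa_j=2(1+\chi_{l-1}\|v_j'\|)$, take the normals of the block to be, in order,
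$$\frac a\eta,\qquad\frac{a'+a/4}\eta,\qquad\tilde v_j=v_j'-\frac{\kappa_j}\eta a',\qquad\frac{a+a''}{9\eta}.$$

For the opening and closing steps, the inner products in (R1) and (R2) are as follows.

| Step | $Y$ and earlier | $Y+\eta a$ | stretch | end of block and later |
|---|---|---|---|---|
| first opening | $0$ | $1$ | $1$ | $5$ |
| second opening | $-1/4$ | $0$ | $1$ | $1$ |
| closing | $-1/9$ | $0$ | $0$ | $1$ |

Within its own stretch, $\tilde v_j$ gives the same inner products as $v_j'$. At every other point it gives $\kappa_j+\langle v_j',y''-y_j'\rangle$, where $y''$ is $0$ or a point of the run of another block. The two runs share only the direction $u'$, so $|\langle v_j',y''\rangle|\le2\chi_{l-1}\|v_j'\|$. Also $\langle v_j',-y_j'\rangle\ge-1/4$. The value is therefore at least $7/4$. This proves (R1) and (R2).

We turn to (R3). Each completed block contributes its closing normal with multiplier $45\eta^2$. At $Y+\eta a$, the first opening normal has multiplier $\eta^2$. At the $n$th point of a stretch, use the multipliers $\lambda_{nj}'$ for the $\tilde v_j$, and put $S=\sum_j\lambda_{nj}'\kappa_j\le\eta^2/32$. The two opening normals then have the positive multipliers $(3\eta^2-S)/4$ and $\eta^2+S$. Equality holds in (R1) for every normal used.

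The opening and closing normals have norm at most $2/\eta$, and $\|\tilde v_j\|\le\frac54\|v_j'\|+\frac14\le2^l$. In the weighted sum, the opening and closing normals contribute at most $\frac54\cdot45M\eta^2=3600M(\Gamma M)^{l-1}$. Since
$$1+\chi_l\|\tilde v_j\|\le(\sqrt M+\tfrac14)(1+\chi_{l-1}\|v_j'\|),$$
the other normals contribute at most $2M(\Gamma M)^{l-1}$. The total is at most $(\Gamma M)^l$. □

The second building block is a slowly advancing sequence into which runs can be inserted. Fix $\alpha\in(0,1]$. In the rest of this section the constants in $O(\cdot)$ are absolute, and $\beta>0$ is a sufficiently small absolute constant. For $0<\tau\le\alpha\beta^2/10$, put
$$\theta=\sqrt\tau,\quad\gamma=\frac{\alpha\beta^3}2,\quad\delta=\frac{10\tau}\alpha,\quad\psi(t)=\delta+\beta^2\max\{1-t,0\}.$$
For $t\ge0$ we have $\psi(t)\le2\beta^2$ and $\frac\alpha2\psi(t)\ge5\tau$, with equality in the latter when $t\ge1$.

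Let $F$ have the orthonormal basis $e,u_0,o_1,o_2,\dots$, and put $o_0=0$. We define points $X_i=s_ie+W_i$, with $W_i\perp e$, starting from $X_1=0$. Step $i$ is of the *second kind* if $s_i\ge1$ and step $i-1$ is of the first kind. Otherwise it is of the *first kind*. With a parameter $b_i\in[-\beta,\beta]$, set
$$Q_i=\begin{cases}\theta(o_i-\beta o_{i-1}+b_iu_0)&\text{(first kind)},\\ \theta(4o_i-o_{i-1}+b_iu_0)&\text{(second kind)},\end{cases}$$
$$D_i=\tfrac\alpha2\psi(s_i)(1+\|Q_i\|^2),\qquad\Pi_i=\{X:\langle e+Q_i,X-X_i\rangle=D_i\}.$$
The point $X_{i+1}$ is the projection of $0$ onto $\Pi_i$ for the first kind, and onto $\Pi_{i-1}\cap\Pi_i$ for the second kind.

**Lemma 2.3.** *Suppose that at most $\beta/(18\tau)$ steps of the second kind are made. At each step, $b_i$ can be chosen to give $\langle u_0,X_{i+1}\rangle$ any prescribed value in $[-\gamma\theta,\gamma\theta]$. With such choices the following hold.*

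(a) *The $s_i$ increase and are at most $1+\beta$. For the first kind, $s_{i+1}-s_i\ge\max\{3\tau,D_i/2\}$.*

(b) *$\langle e+Q_i,X_k-X_i\rangle\ge D_i$ for $k>i$. For the first kind, $X_{i+1}=s_{i+1}(e+Q_i)$. For the second kind, $X_{i+1}=\pi'(e+Q_{i-1})+\pi(e+Q_i)$ with $\pi'\ge1/2$ and $\pi>0$.*

(c) *$\langle Q_i,W_k-W_i\rangle$ is at least $-O(\beta^2\tau)$ for $k>i$, and at least $\beta\tau s_i-O(\beta^2\tau)$ for $k<i$.*

(d) *If step $i$ is of the second kind and $k\ne i+1$, then*
$$\langle Q_{i-1},W_k-W_{i+1}\rangle\ge-\tau,\qquad\langle Q_{i-1}-Q_i,W_k-W_{i+1}\rangle\ge2\tau.$$

*Proof.* Assume inductively that $s_i\le1+\beta$ and $\|W_i\|\le2\theta$. Note that $W_i\perp o_j$ for $j\ge i$.

For the first kind, $X_{i+1}=s_{i+1}(e+Q_i)$, where
$$s_{i+1}=\tfrac\alpha2\psi(s_i)+\frac{s_i+\langle Q_i,W_i\rangle}{1+\|Q_i\|^2}=s_i+D_i-\tau s_i+O(\beta\tau).\tag{4}$$
This gives the increment in (a). The increment is also $O(\beta^2)$, and $s_2\ge\alpha\beta^2/2$.

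For the second kind, the component of $e+Q_i$ orthogonal to $e+Q_{i-1}$ is
$$f=Q_i-Q_{i-1}+(2+O(\beta))\tau\,(e+Q_{i-1}),\qquad\|f\|^2=(20+O(\beta))\tau.$$
We have $X_{i+1}=X_i+\pi f$ with $\pi=D_i/\|f\|^2$, and $D_i=(5+O(\beta))\tau$. Hence
$$\begin{gathered}\pi=\tfrac14+O(\beta),\qquad\pi'=\tfrac34+O(\beta),\\ s_{i+1}-s_i=(\tfrac12+O(\beta))\tau,\qquad W_{i+1}=\theta(o_i+\tfrac12o_{i-1})+O(\beta\theta).\end{gathered}\tag{5}$$

Each step raises $\max\{s_i,1\}$ by at most $6\tau$. If $J$ steps are of the second kind, at most $2J+1$ steps end at a point with $s\ge1$. Thus $s_{i+1}\le1+6\tau(2J+1)\le1+\beta$. Then $\|W_{i+1}\|\le2\theta$, which closes the induction and proves (a).

The coordinate $\langle u_0,X_{i+1}\rangle$ is continuous in $b_i$. For the first kind it equals $s_{i+1}\theta b_i$, and $s_{i+1}\beta\ge\gamma$. For the second kind it equals $\theta(\pi'b_{i-1}+\pi b_i)$, where $\pi'|b_{i-1}|\le s_i|b_{i-1}|\le\gamma$ and $\pi\beta\ge2\gamma$. In both cases it takes all values in $[-\gamma\theta,\gamma\theta]$.

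We prove (c) for the first kind. The direction $u_0$ contributes $O(\beta^2\tau)$. The $o_{i-1}$-coordinate of $W_i$ is $(s_i+O(\beta))\theta$, and it contributes $\beta\tau s_i+O(\beta^2\tau)$. For $k<i$ there are no other terms. For $k>i$, the $o_{i-1}$-coordinate of $W_k$ is nonpositive. Its $o_i$-coordinate is negative only if step $i+1$ is of the first kind, and it is then at least $-\beta\theta s_{i+2}$. Since $s_{i+2}-s_i=O(\beta^2)$, the claim follows.

For the second kind we have the following values, up to $O(\beta\tau)$.

| | $k=i$ | $k=i+1$ | other $k$ |
|---|---|---|---|
| $\langle Q_{i-1},W_k\rangle$ | $\tau$ | $\tau/2$ | $0$ |
| $\langle Q_i,W_k\rangle$ | $-\tau$ | $7\tau/2$ | $0$ |

These prove (d). They also give
$$\langle Q_i,W_k-W_i\rangle\ge(1-O(\beta))\tau\qquad(k\ne i),\tag{6}$$
and hence (c).

Only the inequality in (b) remains. It is an equality when $\Pi_i$ is used to define $X_k$. Otherwise, one of the steps $i+1,\dots,k-1$ is of the first kind. If step $i$ is of the first kind, then (4) and (a) give $s_k-s_i\ge D_i+(2-O(\beta))\tau$, and we apply (c). If it is of the second kind, then (4) and (5) give $s_k-s_i\ge(\frac92-O(\beta))\tau$. Adding (6) gives $(\frac{11}2-O(\beta))\tau\ge D_i$. □

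We now combine the two building blocks.

**Lemma 2.4.** *For each $\alpha\in(0,1]$ there is $c\in(0,1)$ with the following property. Let $K,L\ge1$ be integers, and let $\xi_1=0,\xi_2,\dots,\xi_K$ be real numbers with*
$$\max_n\xi_n^2\le c^LK^{-1/2},\qquad V(\xi)\le c^LK^{-1/L}.$$
*Then $\ell^2$ contains orthogonal vectors $e,u$ with $\|e\|=1$ and $\|u\|^2=2$, and vectors $x_1=0,x_2,\dots,x_K$, $h_1,\dots,h_K$, such that*

(i) *$x_{n+1}=P_{C_{n+1}}0$ for $n<K$, with $C_{n+1}$ given by (3);*

(ii) *$\langle u,x_n\rangle=\xi_n$ and $0\le\langle e,x_n\rangle\le2$;*

(iii) *$\langle h_k-h_n,x_n-x_k\rangle\ge2\|h_k-h_n\|^2$ for all $k,n$;*

(iv) *$\langle h_n,3e-x_n\rangle\ge2\|h_n\|^2+c^LK^{-1/2}$.*

*Proof.* Let $c_0>0$ be sufficiently small, depending only on $\alpha$. Put $c=c_0^4$, $\xi_{K+1}=\xi_K$, and
$$\tau=c_0^LK^{-1/2},\qquad M=\Big\lfloor\frac1{4\Gamma}\Big(\frac{\gamma^2}{4\tau}\Big)^{1/L}\Big\rfloor\ge1,\qquad\sigma=\frac{2^L\tau}\gamma.$$
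Then $|\xi_n|\le\gamma\theta$, $\delta\ge c^LK^{-1/2}$, and
$$\sigma^2(\Gamma M)^L\le\tau/4,\qquad\theta\,2^LM^{L/2}\le\gamma.\tag{7}$$
Moreover $M^2\le c_0^{-2}K^{1/L}$ and $M^L\ge\gamma^2(8\Gamma)^{-L}/(4\tau)$. As $\sigma\ge\tau$, it follows that
$$\omega(\xi/\sigma)\le2c_0^{2L}\tau^{-2}\le\frac{\beta M^L}{20\tau}.\tag{8}$$

*Construction.* Take a unit vector $u_1\perp F$ and put $u=u_0+u_1$. We make $K$ steps, writing
$$x_n=t_ne+w_n,\qquad h_n=\psi(t_n)(e+q_n),\qquad w_n,q_n\perp e.$$
Cut $n$ in (3) then reads
$$\langle e+q_n,w-x_n\rangle\ge\tfrac\alpha2\psi(t_n)(1+\|q_n\|^2).\tag{9}$$

An *outer step* starts at a point $x_n$ whose component in $F$ is $X_i$. It sets $q_n=Q_i$ and $x_{n+1}=X_{i+1}$, with $\langle u_0,X_{i+1}\rangle=\xi_{n+1}$.

Whenever an outer step $i$ of the second kind arrives at $x_n=X_{i+1}$, we insert a run. Take the longest stretch $((\xi_{n+j}-\xi_n)/\sigma)_{0\le j\le k}$ with $\omega<M^L$. Lemma 2.2, with the vector $u_1$, gives a run for it in $\mathbb Ru_1\oplus Z_i$. Here the $Z_i$ are mutually orthogonal infinite-dimensional spaces, orthogonal to $F$ and $u_1$. With $\kappa_j=9(1+\chi_L\|v_j\|)$, define *inner steps* by
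$$x_{n+j}=X_{i+1}+\sigma y_j\quad(j\le k),\qquad q_{n+j}=Q_{i-1}+\frac{\kappa_j}2(Q_{i-1}-Q_i)+\frac{\rho_j\tau}\sigma v_j\quad(j<k).$$
By (7), $\|q_{n+j}\|=O(\gamma)$ for all $\rho_j\in[5,6]$. By continuity we can choose $\rho_j$ in this interval with $\rho_j=5(1+\|q_{n+j}\|^2)$. The right side of (9) is then $\rho_j\tau$. Outer steps resume at $x_{n+k}$.

Each inserted stretch, together with the next step if there is one, has $\omega\ge M^L$. By (8), at most $1+\beta/(20\tau)\le\beta/(18\tau)$ steps of the second kind are ever needed. So Lemma 2.3 applies throughout, and (ii) holds.

*Pairwise estimates.* Put $S_{kn}=\langle q_k,w_n-w_k\rangle$. If step $k$ is outer, $S_{kn}$ depends only on the components in $F$. It is then zero or is bounded below by Lemma 2.3(c).

Let step $k$ be inner, with index $j$ in its run. If $x_n$ belongs to the same run, then (R1) and (R2) give
$$S_{kn}\ge\rho_j\tau\quad(n>k),\qquad S_{kn}\ge-\tfrac32\tau\quad(n<k).\tag{10}$$
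Otherwise the component of $x_n$ orthogonal to $F$ is $\sigma y'$, where $y'$ is $0$ or a point of another run. Thus $|\langle v_j,y'\rangle|\le\chi_L\|v_j\|$. Lemma 2.3(d) and (R2) give
$$S_{kn}\ge-\tau+\kappa_j\tau-6\tau\big(\tfrac14+\chi_L\|v_j\|\big)\ge6\tau.\tag{11}$$

*Proof of* (i). Every point satisfies all earlier outer cuts, by Lemma 2.3(b). It satisfies all earlier inner cuts by (10) and (11), because $t_n$ is nondecreasing. The points $X_i$ are nonnegative combinations of normals of tight cuts, again by Lemma 2.3(b).

Consider a point $X_{i+1}+\sigma\sum_j\lambda_jv_j$ of a run, with the multipliers of (R3). The outer cuts $i-1$ and $i$ are tight there, and so are the inner cuts with $\lambda_j>0$. Substitute
$$\sigma v_j=\frac{\sigma^2}{\rho_j\tau}\Big[(e+q_{n+j})-\big(1+\tfrac{\kappa_j}2\big)(e+Q_{i-1})+\tfrac{\kappa_j}2(e+Q_i)\Big].$$
Only the coefficient of $e+Q_{i-1}$ decreases. By Lemma 2.2 and (7), it remains at least
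$$\frac12-\frac{11}{10}\cdot\frac{\sigma^2(\Gamma M)^L}\tau>0.$$
This proves (i).

*Proof of* (iii). Let $k<n$, and write $\psi_n=\psi(t_n)$ and $\Delta=\psi_k-\psi_n$. Then $0\le\Delta\le\beta^2(t_n-t_k)$. The left side of (iii) is
$$\Sigma=\Delta\,(t_n-t_k+S_{kn})+\psi_n(S_{kn}+S_{nk}).$$

Suppose first that $t_k\le1/2$. Lemma 2.3(a) gives $t_n-t_k\ge\alpha\beta^2/8$, so $\Delta\ge\alpha\beta^4/8$. We have $\Sigma\ge\beta^{-2}\Delta^2-O(\tau)$ and $\|h_k-h_n\|\le\Delta+O(\theta+\delta)$. Since $\tau\le c_0$, (iii) holds for small $c_0$.

Now let $t_k>1/2$. If $\Delta>0$, then step $k$ is an outer step of the first kind, so $t_n-t_k\ge3\tau$ and $S_{kn}\ge-\tau$. In all cases $S_{kn}+S_{nk}\ge\beta\tau/3$. For two outer steps this is Lemma 2.3(c), and otherwise we also use (10) and (11). Consequently,
$$\Sigma\ge8\Delta^2+\psi_n\beta\tau/3.$$
On the other hand, $h_k-h_n=\Delta(e+q_k)+\psi_n(q_k-q_n)$, so
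$$2\|h_k-h_n\|^2\le8\Delta^2+4\psi_n^2\|q_k-q_n\|^2.$$
If both steps are outer, then $\psi_n\|q_k-q_n\|^2=O(\beta^2\tau)$. If one is inner, then $\psi_n=\delta$, and this quantity is $O(\gamma^2\tau/\alpha)=O(\beta^2\tau)$. This proves (iii).

*Proof of* (iv). Since $w_1=0$ and $S_{n1}\ge-2\tau$,
$$\langle h_n,3e-x_n\rangle=\psi_n(3-t_n+S_{n1})\ge\tfrac32\psi_n.$$
Finally, $2\|h_n\|^2\le4\psi_n^2\le\psi_n/2$ and $\psi_n\ge\delta\ge c^LK^{-1/2}$. □

## 3. Main results

**Theorem 3.1.** *For each $\alpha\in(0,1]$ there is $c_\alpha\in(0,1)$ with the following property. Let $N\ge2$, and let prescribed weights satisfy (2). Then, for all integers $K,L\ge1$,*
$$\frac{c_\alpha^L}{\sqrt K+K^{1/L}V_K}\le E_K^2\le\frac4{\alpha\varphi_*\sqrt K}.\tag{12}$$
*If $N=2$, then also*
$$V_KE_K^2\le36/\alpha^2.\tag{13}$$
*The lower bound is witnessed in dimension at most $K+2$, with either all $A_m$ or all $B_m$ equal to zero, as one prefers.*

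*Proof.* We begin with the upper bounds. Put $G_m=I-T_m$ and $p=P_\Phi x_1$. Since $\|z_n-p\|\le\|x_n-p\|$, every $C_n$ contains $p$. The projection inequality gives $\|x_n-x_1\|\le1$, $\|x_n-p\|\le1$, and
$$\|x_j-x_i\|^2\le\|x_j-x_1\|^2-\|x_i-x_1\|^2\qquad(i<j).\tag{14}$$
By (3), $\|x_{n+1}-x_n\|\ge\frac\alpha2\|h_n\|$. Hence
$$\sum_n\|h_n\|^2\le4/\alpha^2.\tag{15}$$
As $T_m$ is nonexpansive, $\frac12\|G_mx\|^2\le\langle G_mx,x-p\rangle$. Averaging over $m$ yields
$$\tfrac12\varphi_*r_n^2\le\langle h_n,p-x_n\rangle\le\|h_n\|.$$
Together with (15), this proves the upper bound in (12).

Write $\phi_n=\varphi_{n,1}$. Let $N=2$ and $G^{(n)}=\phi_nG_1+(1-\phi_n)G_2$. This mapping is 2-Lipschitz, and $G^{(n)}x_n=-h_n$. The identities
$$(\phi_i-\phi_j)G_1=(1-\phi_j)G^{(i)}-(1-\phi_i)G^{(j)},\qquad(\phi_i-\phi_j)G_2=\phi_iG^{(j)}-\phi_jG^{(i)}$$
show that
$$|\phi_i-\phi_j|\,r_i\le\|h_i\|+\|h_j\|+2\|x_i-x_j\|.$$
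Square this inequality and sum along any increasing sequence of indices in $\{1,\dots,K\}$. By (14) and (15), the right side sums to at most $3(8/\alpha^2+4)\le36/\alpha^2$. This proves (13).

For the lower bound, let $N\ge2$ be arbitrary and let $c$ be the constant of Lemma 2.4. Put
$$\varepsilon^2=\frac{c^L}{16(\sqrt K+K^{1/L}V_K)},\qquad\xi_n=4\varepsilon(\phi_1-\phi_n).$$
Lemma 2.4 applies to $\xi$. With its vectors, and with $d_1=1$ and $d_m=0$ for $m\ge2$, define
$$p=3e,\qquad g_{n,m}=-h_n+\varepsilon(d_m-\phi_n)u.$$
Then $g_{n,m}-g_{k,m}=h_k-h_n+\frac14(\xi_n-\xi_k)u$. By (ii) and (iii),
$$\langle g_{n,m}-g_{k,m},x_n-x_k\rangle\ge2\|h_k-h_n\|^2+\tfrac14(\xi_n-\xi_k)^2\ge\|g_{n,m}-g_{k,m}\|^2.$$
By (iv) and $|\xi_n|\le4\varepsilon$,
$$\langle g_{n,m},x_n-p\rangle\ge2\|h_n\|^2+c^LK^{-1/2}-4\varepsilon^2\ge2\|h_n\|^2+4\varepsilon^2\ge\|g_{n,m}\|^2.$$

Let $H=\operatorname{span}\{e,u,h_1,\dots,h_K\}$. By (i), it contains every $x_n$. Lemma 2.1 gives firmly nonexpansive mappings $G_m:H\to H$ with $G_mx_n=g_{n,m}$ and $G_mp=0$. For any $\mu_m>0$, the mapping $T_m=I-G_m$ arises from $A_m=G_m/\mu_m$ and $B_m=0$, with $\nu_m=\mu_m$. Being firmly nonexpansive, it also arises from $A_m=0$ and a maximal monotone $B_m$.

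We have $\sum_m\varphi_{n,m}g_{n,m}=-h_n$. By (i) and induction, algorithm (1) started at $0$ therefore generates $x_1,\dots,x_K$. Since $g_{n,1}-g_{n,2}=\varepsilon u$, we get $r_n^2\ge\varepsilon^2/2$ for all $n\le K$. Rescaling by $1/3$ puts $p$ at unit distance from $x_1$. The lower bound follows with $c_\alpha=c/288$. □

Below, $\asymp$ means equality up to positive constant factors.

**Corollary 3.2.** *Fix $\alpha\in(0,1]$ and a weight sequence satisfying (2).*

(a) *If $N\ge2$ and $V_K=O(K^b)$ for some $b<1/2$, then $E_K\asymp K^{-1/4}$.*

(b) *If $N=2$, there is $C=C(\alpha,\varphi_*)$ such that, for $K\ge2$,*
$$e^{-C\sqrt{\log K}}\le E_K\,(\sqrt K+V_K)^{1/2}\le C.$$

*Proof.* For (a), fix $L$ with $b+1/L\le1/2$ in (12). For (b), take $L=\lceil\sqrt{\log K}\rceil$ and use (12) and (13). □

Part (a) covers all weights of bounded variation. For examples of (b), let $N=2$.

- If $\varphi_{n,1}=\frac12+\frac14\sin(n^b)$ with $0<b<1$, then $V_K\asymp K^b$ and $E_K=K^{-\max\{1/4,\,b/2\}+o(1)}$.
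- If $\varphi_{n,1}=\frac12+\frac14(-1)^nn^{-b}$ with $0\le b<1/2$, then $V_K\asymp K^{1-2b}$ and $E_K=K^{-\max\{1/4,\,1/2-b\}+o(1)}$.

So weights that sweep a fixed interval forever may give no gain, while convergent weights may improve the exponent.

For constant weights, the construction also gives the dependence on $N$.

**Corollary 3.3.** *Let $N\ge2$, and let the weights be positive and independent of $n$, with smallest weight $\varphi_*$. Then*
$$E_K^2\asymp\min\Big\{1,\frac1{\varphi_*\sqrt K}\Big\},$$
*with constants depending only on $\alpha$. In particular, for equal weights, $\operatorname{dist}(x_1,\Phi)\le1$ and $0<\varepsilon\le\varepsilon_0(\alpha)$, the worst-case number of iterations needed to reach $r_n\le\varepsilon$ has exact order $N^2\varepsilon^{-4}$.*

*Proof.* The upper bound follows from (12) and $r_1\le2$. For the lower bound, let the first weight be the smallest, so that $\varphi_*\le1/2$. Apply Lemma 2.4 with $L=1$ and $\xi=0$. Put
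$$\rho^2=\frac1{32}\min\Big\{1,\frac c{\varphi_*\sqrt K}\Big\},\qquad v=\rho u-8\rho^2e,$$
$$g_{n,1}=-h_n+(1-\varphi_*)v,\qquad g_{n,m}=-h_n-\varphi_*v\quad(m\ge2).$$
The hypothesis of Lemma 2.1 holds between any two iterates, by (iii).

For $p=3e$, we have $8\rho^2\le\langle v,x_n-p\rangle\le24\rho^2$ by (ii), and $\|v\|^2\le4\rho^2$. Hence (iv) gives
$$\langle g_{n,1},x_n-p\rangle\ge2\|h_n\|^2+8(1-\varphi_*)\rho^2\ge\|g_{n,1}\|^2.$$
For $m\ge2$, since $cK^{-1/2}\ge32\varphi_*\rho^2$, it gives
$$\langle g_{n,m},x_n-p\rangle\ge2\|h_n\|^2+8\varphi_*\rho^2\ge\|g_{n,m}\|^2.$$
The weighted average of the $g_{n,m}$ is $-h_n$, and $g_{n,1}-g_{n,2}=v$. Extending as in Theorem 3.1 gives an orbit with $r_n\ge\rho/2$ for $n\le K$. It remains to rescale by $1/3$. □

**Remark 3.4.** The exponent $1/4$ is caused by the half-space in (1). For $\alpha<1$ and $p\in\Phi$, convexity gives the standard inequality
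$$\|z_n-p\|^2\le\|x_n-p\|^2-\alpha(1-\alpha)\varphi_*r_n^2.$$
With equal weights, the plain iteration $x_{n+1}=z_n$ therefore needs only $O(N\varepsilon^{-2})$ iterations. By Corollary 3.3, the shrinking step of (1) squares this bound.

The loss is avoided by a deeper cut of the kind used by Pierra [9] and Combettes [5], namely
$$C_{n+1}=\Big\{w\in C_n:\sum_m\varphi_{n,m}\|T_mx_n-w\|^2\le\|x_n-w\|^2\Big\}.$$
This set still contains $\Phi$. It forces $4\|x_{n+1}-x_n\|^2\ge\sum_m\varphi_{n,m}\|x_n-T_mx_n\|^2$, so (14) gives $\sum_nr_n^2\le4/\varphi_*$.
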